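# When Is Actor-Critic with a Learned Critic a Strong Variance-Reduction Method?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study entropy-regularized actor–critic in finite discounted MDPs when the critic is learned by temporal differences. Labbi et al. (2026) proved that $O(\log(1/\epsilon))$ samples suffice with an exact critic, and $\tilde O(1/\epsilon)$ with a learned one. We show that the logarithmic rate survives learning exactly when the optimal regularized value has zero variance under every transition, as it does in all deterministic MDPs. In that case, one critic update per actor update suffices, and the two normalized step sizes may be any numbers in $(0,1/3]$. In every other MDP, constant step sizes almost surely fail to converge to the optimum, and no algorithm beats $1/\epsilon$ in the local minimax sense. A finite-time bound of order $(1+\sigma_\star^2/\epsilon)\log(1/\epsilon)$, where $\sigma_\star^2$ is the largest such variance, covers both regimes.

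## 1 Introduction

Actor–critic (AC) methods improve a policy by stochastic gradient steps and use a value estimate to reduce the noise of those steps (Konda & Tsitsiklis, 1999). In practice this estimate is computed from samples, so it brings noise of its own.

Labbi et al. (2026) call variance reduction *weak* if it shrinks the noise by a constant factor. They call it *strong* if the noise vanishes at the optimum, so that constant step sizes give linear convergence. They prove that their entropy-regularized algorithm, `Ent-AC`, is strong when an oracle supplies the exact critic. For a learned critic they obtain $\tilde O(1/\epsilon)$ samples, using many temporal-difference (TD) steps per actor step.

We ask whether the oracle is needed: *in which MDPs is the whole algorithm, TD critic included, strongly variance-reduced?* The answer depends on one number,
$$\sigma_\star^2=\max_{s,a}\ \mathrm{Var}_{s'\sim \mathsf P(\cdot|s,a)}\big[v_\star(s')\big],$$
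where $v_\star$ is the optimal regularized value. Our contributions are the following.

- If $\sigma_\star=0$, the unmodified algorithm converges globally and linearly with one TD step per actor step. No relation between the two step sizes is required (Theorem 1).
- For general MDPs, we prove finite-time bounds whose $1/\epsilon$ term is proportional to $\sigma_\star^2$. They also improve the dominant constant of the existing learned-critic bound (Theorem 2 and its corollaries).
- If $\sigma_\star>0$, strong variance reduction fails for every number of TD steps (Theorem 3), and order $\sigma_\star^2/\epsilon$ samples are necessary for any algorithm (Theorem 4).

**Table 1.** Sample complexity of `Ent-AC`, omitting polynomial factors in the problem parameters and the dependence on the confidence level. Here $\tau$ is the exponentially small projection threshold, and $\mu^\star_{\min}$ is the smallest state–action occupancy of the optimal policy. Burn-in times do not depend on $\epsilon$.

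| Result | Critic | TD steps | Samples |
|---|---|---|---|
| Labbi et al., Cor. 1 | exact | none | $\tau^{-3}\log\frac1\epsilon$ |
| Labbi et al., Cor. 2 | learned | $\tau^{-2}\log\frac1\epsilon$ | $\tau^{-6}\epsilon^{-1}\log^2\frac1\epsilon$ |
| Theorem 1 ($\sigma_\star=0$) | learned | 1 | burn-in $+\ \frac{1}{\mu^\star_{\min}}\log\frac1\epsilon$ |
| Corollary 1 | learned | 1 | $\tau^{-4}\big(1+\frac{\sigma_\star^2}{\epsilon}\big)\log\frac1\epsilon$ |
| Corollary 2 | learned | 1 | burn-in $+\ \frac1{\mu^\star_{\min}}\big(1+\frac{\sigma_\star^2}{\mu^\star_{\min}\epsilon}\big)\log\frac1\epsilon$ |

Sections 2 and 3 cover earlier work and the setting. Section 4 treats $\sigma_\star=0$, Section 5 the general case, and Section 6 the lower bounds. Full proofs are in the appendices.

## 2 Related Works

**Entropy-regularized RL.** Nachum et al. (2017) observed that, under deterministic dynamics, the optimal policy and value satisfy a consistency equation along every path. They built an algorithm that minimizes its squared residual. This identity is our starting point, but we analyze the usual TD and policy-gradient updates, which do not descend that loss. A similar cancellation is used in variational inference (Roeder et al., 2017). Liu (2026) studies the statistical complexity of KL-regularized RL.

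**Vanishing noise.** Stochastic gradient descent can converge linearly when its noise is bounded by the gradient norm (Schmidt & Le Roux, 2013). This is the mechanism in the exact-critic theorem of Labbi et al. (2026). In unregularized RL, the variance of the optimal value is known to govern instance-dependent bounds (Zanette & Brunskill, 2019; Khamaru et al., 2021). Our Theorem 4 uses a local two-point argument, as the latter work does.

**Convergence of actor–critic.** Single-loop analyses of unregularized AC give complexities polynomial in $1/\epsilon$ (Olshevsky & Gharesifard, 2023; Hamza & Chen, 2026). Zorba et al. (2026) study regularized mirror-descent actors. We know of no earlier linear rate for softmax AC in which both the actor and the TD critic use a single sample per update.

Two ingredients of our proofs have classical sources. The critic half of Lemma 1 is the standard on-policy TD computation (Bhandari et al., 2018; Liu & Olshevsky, 2021). Lemma 3 adapts ideas of Williams & Baird (1993), who studied asynchronous and randomly ordered policy iteration. They showed that it can cycle under a bad ordering, but converges monotonically from a pessimistic start.

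## 3 Background

**Markov decision process.** Let $(\mathcal S,\mathcal A,\gamma,\mathsf P,\mathsf r,\rho)$ be a finite MDP with $|\mathcal A|\ge2$, $\gamma\in(0,1)$ and deterministic rewards $\mathsf r(s,a)\in[0,1]$. Write $h=1/(1-\gamma)$. A policy $\pi$ has occupancy measures
$$d^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\rho\mathsf P_\pi^t,\qquad \mu^\pi(s,a)=d^\pi(s)\pi(a|s).$$
We discard the states that cannot be reached from $\rho$. The following assumption is used only where stated.

**Assumption $\mathbf A_\rho$.** $\rho_{\min}=\min_s\rho(s)>0$.

Given the current policy $\pi$, we write $\mu=\mu^\pi$ and
$$\bar f(s)=\sum_a\pi(a|s)f(s,a),\qquad f^\perp=f-\bar f,\qquad \|f\|_\mu^2=\sum_{s,a}\mu(s,a)f(s,a)^2 .$$

**Entropy-regularized RL.** For a temperature $\lambda>0$, let $v_\pi$ be the value of $\pi$ for the reward $\mathsf r-\lambda\log\pi$. Set
$$q_\pi=\mathsf r+\gamma\mathsf Pv_\pi,\qquad \mathrm a_\pi=q_\pi-\lambda\log\pi-v_\pi,\qquad J(\pi)=\sum_s\rho(s)v_\pi(s).$$
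Both $v_\pi$ and $q_\pi$ take values in $[0,v_{\max}]$, where $v_{\max}=h(1+\lambda\log|\mathcal A|)$. The optimal policy and values satisfy (Nachum et al., 2017; Mei et al., 2020)
$$q_\star-\lambda\log\pi_\star=v_\star,\qquad \mathcal E(\pi):=J(\pi_\star)-J(\pi)=\lambda h\sum_s d^\pi(s)\,\mathrm{KL}\big(\pi(\cdot|s)\,\|\,\pi_\star(\cdot|s)\big).\tag{1}$$
We denote the smallest entries of $\pi_\star$, $d^{\pi_\star}$ and $\mu^{\pi_\star}$ by $\pi^\star_{\min}$, $d^\star_{\min}$ and $\mu^\star_{\min}$. By (1), $\pi^\star_{\min}\ge e^{-v_{\max}/\lambda}$.

**Entropy-regularized AC.** One iteration of `Ent-AC` maps a critic and a softmax policy $(q,\pi)$ to $(q^+,\pi^+)$ as follows.

> **I: Critic.** Repeat $H$ times, and call the result $q^+$. Draw $X\sim\mu^\pi$, $S'\sim\mathsf P(\cdot|X)$ and $A'\sim\pi(\cdot|S')$, and set $X'=(S',A')$. Add $\eta_{\mathsf c}\Delta$ to $q(X)$, where
> $$\Delta=\mathsf r(X)+\gamma\big(q(X')-\lambda\log\pi(A'|S')\big)-q(X).$$
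> **II: Actor.** Let $\hat{\mathrm a}=(q^+-\lambda\log\pi)^\perp$. Draw $Y\sim\mu^\pi$ independently and add $\eta_{\mathsf a}h\,\hat{\mathrm a}(Y)$ to the logit of $Y$. Call the resulting policy $\tilde\pi$, and set $\pi^+=\mathcal U_\tau(\tilde\pi)$.

At each state, the projection $\mathcal U_\tau$ raises every probability below $\tau$ to $\tau$. It takes the added mass from a most likely action, with ties broken uniformly. We allow any threshold
$$0<\tau\le\tfrac13e^{-2v_{\max}/\lambda},\tag{2}$$
which includes the one chosen by Labbi et al. (see Appendix A). The iterates $(q_k,\pi_k)$ start from any $q_0\ge0$ and $\pi_0\ge\tau$. We use the normalized step sizes
$$\alpha=\eta_{\mathsf c},\qquad \beta=\lambda h\,\eta_{\mathsf a}.$$
Finally, $B$ denotes the smallest number such that $B\ge h(1+\lambda\log(1/\tau))$ and $q_0\le1+\gamma B$.

## 4 Analysis of `Ent-AC`: Zero-Variance Case

Define
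$$e=q-q_\star,\qquad \ell=\lambda\log(\pi/\pi_\star),\qquad \xi(s,a,s')=v_\star(s')-\mathsf Pv_\star(s,a).$$
By (1), the two update directions are
$$\Delta=\gamma(e-\ell)(X')-e(X)+\gamma\,\xi(X,S'),\qquad \hat{\mathrm a}=(e^+-\ell)^\perp,\tag{3}$$
where $e^+=q^+-q_\star$. At the optimum, the sampled log-probability in the TD target cancels the noise of the next action. Only $\xi$ remains, and it vanishes on all possible transitions exactly when $\sigma_\star=0$.

This holds in deterministic MDPs, such as the gridworlds of Labbi et al. It also holds when the only randomness is in a component of the state that affects neither the rewards nor the other components.

Vanishing noise makes the optimum a fixed point. We must still show that it attracts the iterates, although each of the two updates injects noise into the other.

**A joint energy.** Let
$$N=\sum_s\min_{c\in\mathbb R}\sum_a(\ell(s,a)-c)^2,\qquad R=\|e\|_2^2+N,\qquad \Psi(q,\pi)=\frac{\|e\|_2^2}{\alpha}+\frac N\beta .$$

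**Lemma 1.** *Let $H=1$ and $\alpha,\beta\in(0,1/3]$. In any MDP and from any $(q,\pi)$,*
$$\mathbb E\,\Psi(q^+,\tilde\pi)\le\Psi(q,\pi)-\frac{1-\gamma}{9}\|e\|_\mu^2-\frac13\|\ell^\perp\|_\mu^2+2h\|\bar\ell\|_\mu^2+4\alpha\sigma_\star^2 .$$

*Proof sketch.* The critic's error reaches the actor only through $e^\perp$, and it adds $\|e^\perp\|_\mu^2$ to the drift of $N/\beta$. On-policy TD removes the same amount from $\|e\|_2^2/\alpha$. These terms cancel whatever the ratio $\beta/\alpha$. The full proof is in Appendix B. ∎

Since $\bar\ell/\lambda$ is a KL divergence, $\|\bar\ell\|^2_\mu$ is of fourth order near the optimum. This gives a local contraction. Set
$$\varsigma=\frac{(1-\gamma)d^\star_{\min}}{40},\qquad R_0=\frac{\lambda^2\varsigma^2}{2},\qquad \kappa=\frac{\mu^\star_{\min}}{10}\min\{(1-\gamma)\alpha,\ \beta\}.$$

**Lemma 2.** *In the setting of Lemma 1, if $R\le R_0$, then $\mathcal E(\pi)\le hR/\lambda$ and*
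$$\mathbb E\,\Psi(q^+,\pi^+)\le(1-\kappa)\Psi(q,\pi)+4\alpha\sigma_\star^2 .$$

**Reaching the optimum.** Far from the optimum, Lemma 1 does not force the energy to decrease. We show instead that some sequence of samples always leads close to the optimum.

**Lemma 3.** *Let $\sigma_\star=0$, $H=1$ and $\alpha,\beta\in(0,1]$. Let $O$ be an open neighborhood of $(q_\star,\pi_\star)$. There exist $n_0\ge1$ and $p>0$ such that, from every point with $0\le q\le1+\gamma B$ and $\pi\ge\tau$, the iterates visit $O$ within $n_0$ steps with probability at least $p$.*

Together, these lemmas give our main result.

**Theorem 1.** *Assume $\sigma_\star=0$. Let $H=1$ and $\alpha,\beta\in(0,1/3]$. There is a finite $K_0$, depending only on the MDP and on $\lambda,\tau,B,\alpha,\beta$, with the following property. For $\delta\in(0,1)$ and $k_0=\lceil K_0\log(2/\delta)\rceil$, with probability at least $1-\delta$,*
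$$\mathcal E(\pi_k)\le\lambda(1-\kappa)^{k-k_0}\quad\text{and}\quad\|q_k-q_\star\|_2^2\le\lambda^2(1-\kappa)^{k-k_0}\qquad\text{for all }k\ge k_0 .$$
*In particular, both iterates converge linearly almost surely. Moreover, $\mathbb E\,\mathcal E(\pi_k)$ decays geometrically.*

With $\alpha=\beta=1/3$, accuracy $\epsilon$ therefore takes
$$k_0+\Big\lceil\frac{30}{(1-\gamma)\mu^\star_{\min}}\log\frac\lambda\epsilon\Big\rceil$$
iterations, each using two samples. The actor is also allowed to be arbitrarily faster than the critic. The constant $K_0$ comes from compactness, and we do not bound it. Corollary 2 replaces it by an explicit warm-up.

**Remark 1 (The rate).** Even an exact critic cannot in general improve the order $\beta\mu^\star_{\min}$. Take one state, two actions and $\pi_0\ne\pi_\star$. With the exact critic, sampling action $a$ multiplies $\ell(1)-\ell(2)$ by $1-\beta(1-\pi(a))$, so $\pi_k\to\pi_\star$. For $\beta\le1/3$, the expected decrease of $\log|\ell(1)-\ell(2)|$ is at most $3\beta\pi(1)\pi(2)$. The gap $\mathcal E$ is locally quadratic in this difference. The martingale law of large numbers then gives $\liminf_k k^{-1}\log\mathcal E(\pi_k)\ge-6\beta\mu^\star_{\min}$ almost surely.

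## 5 Analysis of `Ent-AC`: General Case

With smaller steps we obtain an explicit bound that holds from the first iteration. Let
$$\underline\mu=(1-\gamma)\rho_{\min}\tau,\qquad W=\frac{4|\mathcal S||\mathcal A|B}{\rho_{\min}},\qquad \mathcal L_k=\mathcal E(\pi_k)+\frac{\|q_k-q_{\pi_k}\|_2^2}{W}.$$

**Theorem 2.** *Assume $\mathbf A_\rho$. Let $H=1$, $0<\alpha\le2^{-11}(1-\gamma)^3\underline\mu^2$ and $\beta=\lambda(1-\gamma)^2\alpha/(8W)$. For all $k\ge0$,*
$$\mathbb E\,\mathcal L_k\le2B\Big(1-\frac{\beta\underline\mu^2}{8}\Big)^k+\frac{512\,\alpha\,\sigma_\star^2}{\lambda(1-\gamma)^2\underline\mu^2}.$$

The learned-critic bound of Labbi et al. has three terms that persist as $k\to\infty$: a bias that decays with $H$, a policy-switch term and a variance term. Here only one term persists, and it is proportional to $\sigma_\star^2$. Tuning $\alpha$ gives the following.

**Corollary 1 (Sample complexity).** *In Theorem 2, take $\alpha=2^{-11}(1-\gamma)^3\underline\mu^2\min\{1,\lambda\epsilon/\sigma_\star^2\}$, where $0<\epsilon\le B$. Then $\mathbb E\,\mathcal E(\pi_k)\le\mathbb E\,\mathcal L_k\le\epsilon$ for all*
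$$k\ge K_1(\epsilon):=\Big\lceil\frac{2^{17}W}{\lambda(1-\gamma)^5\underline\mu^4}\max\Big\{1,\frac{\sigma_\star^2}{\lambda\epsilon}\Big\}\log\frac{4B}{\epsilon}\Big\rceil .$$

Changing the step sizes once removes $\tau$ from every term that depends on $\epsilon$.

**Corollary 2.** *Assume $\mathbf A_\rho$, and let $0<\epsilon\le\lambda/2$ and $0<\delta<1/4$. Run Corollary 1 for $K_1(\epsilon_1)$ iterations at accuracy $\epsilon_1=\delta R_0\tau^2/(2W)$. Then switch to the constant steps $\alpha=\beta$ given in Appendix C. After*
$$O\left(\Big(\frac1{(1-\gamma)\mu^\star_{\min}}+\frac{\sigma_\star^2}{\lambda(1-\gamma)^3(\mu^\star_{\min})^2\,\delta\epsilon}\Big)\log\frac\lambda\epsilon\right)$$
*further iterations, the last policy satisfies $\mathcal E\le\epsilon$ with probability at least $1-4\delta$.*

## 6 Lower Bounds

The condition in Theorem 1 is necessary, and additional critic steps cannot replace it.

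**Theorem 3.** *If $\sigma_\star>0$, then for all $H\ge1$, $\alpha\in(0,1]$ and $\beta>0$, the probability that $\mathcal E(\pi_k)\to0$ is zero.*

The obstruction applies to other algorithms too. Consider a method that knows everything except $\mathsf P$, draws transitions from adaptively chosen state–action pairs, and outputs a policy $\hat\pi$. This covers `Ent-AC`, since one of its iterations can be simulated with at most $(H+1)h$ transitions in expectation.

**Theorem 4.** *Assume $\mathbf A_\rho$ and $\sigma_\star>0$. There are kernels $\mathsf P^{(n)}=\mathsf P+O(n^{-1/2})$, with the same support as $\mathsf P$, such that the following holds for all large $n$. Any method that uses at most $n$ transitions in expectation satisfies, under at least one of $\mathsf P$ and $\mathsf P^{(n)}$,*
$$\mathbb E\,\mathcal E(\hat\pi)\ge\frac{\gamma^2(1-\gamma)^2\rho_{\min}(\pi^\star_{\min})^2}{1024\,\lambda}\cdot\frac{\sigma_\star^2}{n}.$$

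Thus `Ent-AC` has a logarithmic rate at every MDP where local minimax considerations allow any method to have one.

## 7 Conclusion

Whether actor–critic with a learned critic is strongly variance-reduced is decided by the environment, through $\sigma_\star$. When this number is zero, neither an oracle, nor an inner loop, nor a separation of time scales is needed. When it is positive, our upper and lower bounds agree on the order $\sigma_\star^2/\epsilon$ up to a logarithm, though not on its coefficient. Closing that gap, bounding $K_0$, and treating function approximation remain open.

## A Notations and Preliminary Facts

**The threshold.** Labbi et al. use
$$\tau_\lambda=\min\Big\{\tfrac13\exp\Big(-\frac{16+8\gamma\lambda\log|\mathcal A|}{\lambda(1-\gamma)^2\rho_{\min}}\Big),\ 3^{-8}|\mathcal A|^{-4}\Big\}.$$
Bounding the minimum by the geometric mean gives $\tau_\lambda\le3^{-4}e^{-8h/\lambda}|\mathcal A|^{-2-4\gamma h}$. Since $h=1+\gamma h$, this implies (2).

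Under (2) we have $\tau\le1/(3|\mathcal A|^2)$. The action that loses mass in $\mathcal U_\tau$ therefore keeps probability at least $2/(3|\mathcal A|)\ge\tau e^{v_{\max}/\lambda}$.

**An invariant set.** Let $\mathcal X=\{(q,\pi):0\le q\le1+\gamma B,\ \pi\ge\tau\}$. On $\mathcal X$ we have $0\le q-\lambda\log\pi\le B$, so every TD target lies in $[0,1+\gamma B]$. Hence the compact set $\mathcal X$ is invariant when $\alpha\le1$. Note that $B\ge\max\{\lambda,\,v_{\max},\,1+\gamma B\}$.

Call a critic sample $(s,a,s',a')$ *admissible* if $\mathsf P(s'|s,a)>0$. All states are reachable, so on $\mathcal X$ every admissible critic sample and every actor sample has probability at least some $p_0>0$.

**Standard facts.** Since $d^\pi=(1-\gamma)\rho+\gamma d^\pi\mathsf P_\pi$, every function $f$ on $\mathcal S\times\mathcal A$ satisfies
$$\gamma^2\,\mathbb E f(X')^2\le\gamma\|f\|_\mu^2 .\tag{4}$$
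Subtracting the same flow equation for two policies gives
$$\|d^\pi-d^{\pi'}\|_1\le h\max_s\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1 .\tag{5}$$
Under $\mathbf A_\rho$, identity (1) and Pinsker's inequality give
$$\mathcal E(\pi)\ge\tfrac12\lambda\rho_{\min}\|\pi-\pi_\star\|_2^2 .\tag{6}$$
By Lemmas 7, 10 and 14 of Mei et al. (2020), $J$ has gradient $h\,\mu^\pi\mathrm a_\pi$ with respect to the logits and is $L$-smooth, where
$$L=h^3\big(8+\lambda(4+8\log|\mathcal A|)\big)\le12h^2B .$$

## B Convergence in the Zero-Variance Case

### Proof of Lemma 1

Unsubscripted norms and inner products in this proof are weighted by $\mu$. Put
$$u=\ell^\perp,\qquad y=e^\perp-u,\qquad g=\bar e-\bar\ell,\qquad \Delta_0=\gamma g(S')-e(X),\qquad D=\mathbb E\Delta_0^2 .$$
By (3), $\Delta=\Delta_0+\gamma\xi+\gamma y(X')$. The term $\xi$ is centered given $X$, and $y(X')$ is centered given $(X,S')$. Young's inequality and (4) give
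$$\mathbb E\Delta^2\le\tfrac32D+3\sigma_\star^2+\|y\|^2 .\tag{7}$$

**The critic.** We have $2e(X)\Delta_0=\gamma^2g(S')^2-e(X)^2-\Delta_0^2$. Using (4) and $\|e\|^2=\|\bar e\|^2+\|e^\perp\|^2$,
$$\frac{\mathbb E\|e^+\|_2^2-\|e\|_2^2}{\alpha}\le\gamma\|g\|^2-\|\bar e\|^2-\|e^\perp\|^2-D+\alpha\,\mathbb E\Delta^2 .\tag{8}$$

**The actor.** Up to a function of the state, the actor adds $\beta\hat{\mathrm a}(Y)$ to $\ell(Y)$. Bound the new value $\tilde N$ of $N$ by keeping the old minimizing constants. Since $\hat{\mathrm a}$ is centered at each state,
$$\frac{\mathbb E\tilde N-N}{\beta}\le2\,\mathbb E\langle u,\hat{\mathrm a}\rangle+\beta\,\mathbb E\|\hat{\mathrm a}\|^2 .$$
Now $\hat{\mathrm a}-y=\alpha\Delta(\mathbf 1_X)^\perp$, whose squared norm is at most $\alpha^2\Delta^2$. For $f\in\{u,y\}$,
$$2\,\mathbb E\langle f,\hat{\mathrm a}-y\rangle=2\alpha\,\mathbb E[\mu(X)f(X)\Delta_0]\le\alpha(\|f\|^2+D).$$
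Combining these bounds with $2\langle u,y\rangle=\|e^\perp\|^2-\|u\|^2-\|y\|^2$ yields
$$\frac{\mathbb E\tilde N-N}{\beta}\le\|e^\perp\|^2-(1-\alpha)\|u\|^2-(1-\beta-\alpha\beta)\|y\|^2+(\alpha+\alpha\beta)D+\alpha^2\beta\,\mathbb E\Delta^2 .\tag{9}$$

**Combining the two.** Add (8) and (9), use $\alpha,\beta\le1/3$, and then apply (7):
$$\begin{aligned}\mathbb E\,\Psi(q^+,\tilde\pi)-\Psi(q,\pi)&\le\gamma\|g\|^2-\|\bar e\|^2-\tfrac23\|u\|^2-\tfrac59\|y\|^2-\tfrac59D+\tfrac{10}9\alpha\,\mathbb E\Delta^2\\&\le\gamma\|g\|^2-\|\bar e\|^2-\tfrac23\|u\|^2-\tfrac5{27}\|y\|^2+4\alpha\sigma_\star^2 .\end{aligned}$$
Young's inequality gives
$$\gamma\|g\|^2\le\tfrac{1+\gamma}2\|\bar e\|^2+2h\|\bar\ell\|^2,\qquad \tfrac19\|e^\perp\|^2\le\tfrac13\|u\|^2+\tfrac16\|y\|^2 .$$
The lemma follows because $\frac16\le\frac5{27}$. ∎

### Proof of Lemma 2

Fix a state and let $x=\ell(s,\cdot)/\lambda$. Its range has length at most $\sqrt{2N}/\lambda\le\varsigma$. Since $\sum_a\pi(a|s)e^{-x(a)}=1$, we have $\min x\le0\le\max x$, so $|x|\le\varsigma$.

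Let $\nu$ be the variance of $x$ under $\pi(\cdot|s)$. Then $\nu\le N/(2\lambda^2)\le\varsigma^2/4$, and
$$0\le\bar x=\sum_a\pi(a|s)\big(x(a)+e^{-x(a)}-1\big)\le\nu+\bar x^2\le\nu+\bar x/2 .$$
Thus $\bar x\le2\nu$. By (1), this gives $\mathcal E(\pi)\le hN/\lambda\le hR/\lambda$. It also gives $\bar x^2\le\varsigma^2\nu$, and hence
$$2h\|\bar\ell\|_\mu^2\le\tfrac16\|\ell^\perp\|_\mu^2 .$$

Next, $\pi\ge e^{-1/40}\pi_\star$, and (5) gives $\|d^\pi-d^{\pi_\star}\|_1\le2h\varsigma=d^\star_{\min}/20$. Therefore $\mu\ge0.9\,\mu^\star_{\min}$. Since $\|\ell^\perp\|_2^2\ge N$, Lemma 1 yields the claimed contraction for $(q^+,\tilde\pi)$.

It remains to check that the projection is inactive. By (3), $|\Delta|\le3\lambda\varsigma+v_{\max}$ and $|\hat{\mathrm a}|\le4\lambda\varsigma+v_{\max}$. The logit thus moves by at most $2\varsigma+v_{\max}/\lambda$. By (2),
$$\tilde\pi\ge\pi^\star_{\min}\,e^{-3\varsigma-v_{\max}/\lambda}>\tau,$$
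so $\pi^+=\tilde\pi$. ∎

### Proof of Lemma 3

A *path* is a sequence of iterates produced by admissible samples and any tie-breaking. Let $F_n\subset\mathcal X$ be the set of points from which no path of length at most $n$ visits $O$. The probability of each step of a path is bounded below uniformly, so it suffices to show that some $F_n$ is empty.

Suppose that none is. Then $C=\bigcap_n\overline{F_n}$ is compact, nonempty and disjoint from $O$. We will show that it contains $(q_\star,\pi_\star)$.

**Step 1: for each point of $C$ and each choice of samples, some successor lies in $C$.** Write the point as a limit of points $x_n\in F_n$. Their successors under the given samples lie in $F_{n-1}$. Along a subsequence, the most likely actions selected by $\mathcal U_\tau$ do not depend on $n$, and they remain most likely in the limit. With this selection fixed, the update is continuous. The limit of the successors is therefore a successor of the original point, and it lies in $C$.

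**Step 2: $C$ contains a pessimistic point.** For each pair $(s,a)$, fix a state $s^+=s^+(s,a)$ with $\mathsf P(s^+|s,a)>0$. Put
$$w=q-\lambda\log\pi,\qquad m(s)=\min_aw(s,a).$$
Call $(q,\pi)$ *pessimistic* if $q(s,a)\le\mathsf r(s,a)+\gamma m(s^+)$ for all $(s,a)$.

Define the *critic move at $(s,a)$* as the sample $(s,a,s^+,a')$, where $a'$ minimizes $w(s^+,\cdot)$. Its TD error is $\mathsf r(s,a)+\gamma m(s^+)-q(s,a)$. Take a minimizer of $\sum_{s,a}q(s,a)$ over $C$. The actor does not change $q$, so by Step 1 no critic move at this point has a negative TD error. The point is therefore pessimistic.

**Step 3: pessimistic points lie below the optimum.** Let
$$\mathsf Vq(s)=\lambda\log\sum_ae^{q(s,a)/\lambda},\qquad \mathsf Tq(s,a)=\mathsf r(s,a)+\gamma\,\mathsf Vq(s^+).$$
The map $\mathsf T$ is a monotone contraction. Because $\sigma_\star=0$, its fixed point is $q_\star$. The identity $\sum_a\pi(a|s)e^{w(s,a)/\lambda}=e^{\mathsf Vq(s)/\lambda}$ shows that $m(s)\le\mathsf Vq(s)$, with equality when $w(s,\cdot)$ is constant. A pessimistic point thus satisfies $q\le\mathsf Tq$. Hence $q\le q_\star$ and $m\le v_\star\le v_{\max}$.

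**Step 4: two moves preserve pessimism.** At a pessimistic point, a critic move raises $q(s,a)$ without passing $\mathsf r(s,a)+\gamma m(s^+)$, and it does not lower $m$. The new point is pessimistic.

Define the *actor move at $s$* as the sample $(s,a)$, where $a$ maximizes $w(s,\cdot)$. If $w(s,\cdot)$ is constant, the move does nothing. Otherwise it raises the logit of $a$ by $t=\beta(w(s,a)-\bar w(s))/\lambda>0$. After projection, for any tie-breaking, the following hold.

- The probability of $a$ has grown by a factor at most $e^t$. So the new $w(s,a)$ is at least the old $\bar w(s)$, which exceeds the old $m(s)$.
- Each $b\ne a$ has new probability at most $\max\{\tau,c\,\pi(b|s)\}$ for some $c<1$. So $w(s,b)$ does not decrease, and it increases strictly if $\pi(b|s)>\tau$.
- Each old minimizer $b$ had $\pi(b|s)=e^{(q(s,b)-m(s))/\lambda}\ge e^{-v_{\max}/\lambda}>\tau$, by Step 3.

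Hence $m(s)$ increases strictly, and the new point is pessimistic.

**Step 5: conclusion.** The pessimistic points of $C$ form a nonempty compact set. Choose one that maximizes $\sum_{s,a}q(s,a)+\sum_sm(s)$, and apply any critic move followed by any actor move. By Steps 1 and 4 and maximality, neither move changes anything.

Thus $q(s,a)=\mathsf r(s,a)+\gamma m(s^+)$ for all pairs, and every $w(s,\cdot)$ is constant. By Step 3, $q=\mathsf Tq$, so $q=q_\star$. Since $w(s,\cdot)$ is constant, $\pi=\pi_\star$. This contradicts $C\cap O=\emptyset$. ∎

### Proof of Theorem 1

Let $V_k=\min\{1,\Psi(q_k,\pi_k)/R_0\}$, and let $\mathcal F_k$ be the history up to time $k$. If $V_k<1$, then $R\le\Psi<R_0$, and Lemma 2 gives $\mathbb E[V_{k+1}|\mathcal F_k]\le(1-\kappa)V_k$. If $V_k=1$, then $V_{k+1}\le V_k$. So $(V_k)$ is a supermartingale.

Apply Lemma 3 with $O=\{\Psi<R_0/2\}$. Optional stopping at the first visit to $O$ after time $k$ gives $\mathbb E[V_{k+n_0}|\mathcal F_k]\le1-p/2$. Let $c=\min\{\kappa,p/2\}$. Treating the cases $V_k<1$ and $V_k=1$ separately, we obtain
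$$\mathbb E[V_{k+n_0}|\mathcal F_k]\le(1-c)V_k,\qquad\text{hence}\qquad\mathbb EV_k\le(1-c)^{\lfloor k/n_0\rfloor}.$$
By Lemma 2 and $R_0\le\lambda^2(1-\gamma)$, we have $\mathcal E(\pi_k)\le\max\{\lambda,v_{\max}\}V_k$. This proves the claim in expectation.

Choose $K_0$ so that $\mathbb EV_{k_0}\le\delta$ for every $\delta$. Let $T$ be the first $k\ge k_0$ with $V_k=1$. The process
$$(1-\kappa)^{-(k\wedge T-k_0)}\,V_{k\wedge T},\qquad k\ge k_0,$$
is a nonnegative supermartingale. By Ville's inequality it stays below $1$ with probability at least $1-\delta$. On that event $T=\infty$ and $R\le\Psi\le R_0(1-\kappa)^{k-k_0}$ for all $k\ge k_0$. Both bounds now follow from Lemma 2 and $\|e\|_2^2\le R$. ∎

## C General Analysis of `Ent-AC`

**Lemma 4.** *Assume $\mathbf A_\rho$, and let $\pi$ have full support.*

1. *We have $\|v_\star-v_\pi\|_\infty\le h\min\{\|\mathrm a_\pi\|_\infty,\ \|\mathrm a_\pi\|_\infty^2/(2\lambda)\}$.*
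2. *If $\pi'=\mathcal U_\tau(\pi)$, then $v_{\pi'}\ge v_\pi$ at every state.*
3. *If $\pi'=\mathcal U_\tau(\pi)$, or if $\pi'$ differs from $\pi$ at a single state, then $\|q_{\pi'}-q_\pi\|_\infty\le|J(\pi')-J(\pi)|/\rho_{\min}$.*

*Proof.* The soft Bellman optimality residual of $v_\pi$ at $s$ is $\lambda\log\sum_a\pi(a|s)e^{\mathrm a_\pi(s,a)/\lambda}\ge0$. It is at most $\|\mathrm a_\pi\|_\infty$, and at most $\|\mathrm a_\pi\|^2_\infty/(2\lambda)$ by Hoeffding's lemma. Part 1 follows by contraction.

Define the concave function $f_s(p)=\sum_ap(a)\big(q_\pi(s,a)-\lambda\log p(a)\big)$, and let $b(s)=f_s(\pi'(\cdot|s))-f_s(\pi(\cdot|s))$. The Bellman equations give
$$v_{\pi'}-v_\pi=(I-\gamma\mathsf P_{\pi'})^{-1}b .$$
If $\pi'=\mathcal U_\tau(\pi)$ takes mass from the action $a_1$, the tangent inequality at $\pi'(\cdot|s)$ gives
$$b(s)\ge\sum_a\big(\tau-\pi(a|s)\big)_+\Big(q_\pi(s,a)-q_\pi(s,a_1)+\lambda\log\frac{\pi'(a_1|s)}\tau\Big).$$
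This is nonnegative because $\pi'(a_1|s)\ge\tau e^{v_{\max}/\lambda}$, which proves part 2.

In both cases of part 3, the vector $b$ has constant sign, and therefore so does $v_{\pi'}-v_\pi$. Its supremum norm is then at most $|J(\pi')-J(\pi)|/\rho_{\min}$. ∎

### Proof of Theorem 2

Condition on $(q_k,\pi_k)=(q,\pi)$, and write
$$z=q-q_\pi,\qquad z^+=q^+-q_\pi,\qquad \mathrm a=\mathrm a_\pi,\qquad \eta=\beta/\lambda,\qquad \Gamma=\sum_{s,a}\mu(s,a)^2\,\mathrm a(s,a)^2 .$$
Since $\mu\ge\underline\mu$, Lemma 4 gives
$$\Gamma\ge\underline\mu\|\mathrm a\|_\mu^2,\qquad\Gamma\ge\underline\mu^2\|\mathrm a\|_\infty^2\ge2\lambda(1-\gamma)\underline\mu^2\,\mathcal E(\pi).\tag{10}$$

**Critic recursion.** With $f=v_\pi-v_\star$, the TD error is
$$\Delta=\big[\gamma z(X')-z(X)\big]+\gamma\,\mathrm a(X')+\gamma\big[f(S')-\mathsf Pf(X)\big]+\gamma\xi .$$
The last three terms are centered given $X$. By (4), $2\,\mathbb E[z(X)\Delta]\le-(1-\gamma)\|z\|_\mu^2$. By (4), (10) and Lemma 4,
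$$\mathbb E\Delta^2\le16\|z\|_\mu^2+8h^2\Gamma/\underline\mu^2+4\sigma_\star^2 .\tag{11}$$
Expanding the squares also gives
$$\mathbb E\|z^+\|_2^2\le\|z\|_2^2-\alpha(1-\gamma)\|z\|_\mu^2+\alpha^2\mathbb E\Delta^2,\qquad\mathbb E\|z^+\|_\mu^2\le2\|z\|_\mu^2+2\alpha^2\mathbb E\Delta^2 .\tag{12}$$

**Actor recursion.** Let $D_1=J(\tilde\pi)-J(\pi)$ and $D_2=J(\pi^+)-J(\tilde\pi)$. By Lemma 4, $D_2\ge0$. We have $\hat{\mathrm a}=\mathrm a+\zeta$, where $\zeta=(z^+)^\perp$. Smoothness and $\mathrm a(\mathrm a+\zeta)\ge(\mathrm a^2-\zeta^2)/2$ give $D_1\ge U_1-U_2$, where
$$U_1=\tfrac{h\eta}2\,\mu(Y)\,\mathrm a(Y)^2,\qquad U_2=\tfrac{h\eta}2\,\zeta(Y)^2+L\eta^2\big(\mathrm a(Y)^2+\zeta(Y)^2\big).$$
The step sizes satisfy $L\eta\le\alpha\le\underline\mu/12$. By (10),
$$\mathbb E\big[-\tfrac12U_1+\tfrac32U_2\big]\le-\tfrac{h\eta}8\Gamma+h\eta\,\mathbb E\|z^+\|_\mu^2 .\tag{13}$$

**Combining the two recursions.** We charge the movement of the critic's target to the change in $J$. All critics take values in $[0,B]$, so Lemma 4 gives
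$$\|q^+-q_{\pi^+}\|_2^2-\|z^+\|_2^2\le2|\mathcal S||\mathcal A|B\,\|q_{\pi^+}-q_\pi\|_\infty\le\tfrac W2(|D_1|+D_2).$$
The gap $\mathcal E$ decreases by $D_1+D_2$. Since $|D_1|\le D_1+2U_2$ and $D_2\ge0$,
$$W(\mathcal L_{k+1}-\mathcal L_k)\le\|z^+\|_2^2-\|z\|_2^2+W\big(-\tfrac12U_1+\tfrac32U_2\big).$$
Note that $Wh\eta=\alpha(1-\gamma)/8$. Apply (12) and (13), then (11) and the bound on $\alpha$:
$$\begin{aligned}W\,\mathbb E[\mathcal L_{k+1}-\mathcal L_k]&\le-\alpha(1-\gamma)\Big(\tfrac34\|z\|_\mu^2+\tfrac1{64}\Gamma\Big)+2\alpha^2\mathbb E\Delta^2\\&\le-\alpha(1-\gamma)\Big(\tfrac12\|z\|_\mu^2+\tfrac1{128}\Gamma\Big)+8\alpha^2\sigma_\star^2 .\end{aligned}$$
By (10), $\|z\|_\mu^2\ge\underline\mu\|z\|_2^2$ and $\lambda\le W$, this is at most $-\frac18\beta\underline\mu^2\,W\mathcal L_k+8\alpha^2\sigma_\star^2$. Unrolling the recursion from $\mathcal L_0\le2B$ proves the theorem.

With the choices of Corollary 1, each of the two terms of the bound is at most $\epsilon/2$. ∎

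### Proof of Corollary 2

At any point of $\mathcal X$, we have $\|q_\pi-q_\star\|_\infty\le\min\{B,\mathcal E/\rho_{\min}\}$. Hence $\|e\|_2^2\le2\|z\|_2^2+W\mathcal E/2$. By (6),
$$N\le\lambda^2\|\pi-\pi_\star\|_2^2/\tau^2\le W\mathcal E/\tau^2 .$$
So $R\le2W\mathcal L/\tau^2$, and the warm-up ends with $\mathbb ER\le\delta R_0$.

For the second phase, set
$$\epsilon'=\min\{R_0,\lambda(1-\gamma)\epsilon\},\qquad\alpha=\beta=\min\Big\{\frac13,\ \frac{(1-\gamma)\mu^\star_{\min}\delta\epsilon'}{40\sigma_\star^2}\Big\},\qquad K=\Big\lceil\frac1\kappa\log\frac{R_0}{\epsilon'}\Big\rceil .$$
This $K$ has the stated order. Let $R^{(j)}$ be the value of $R$ after $j$ steps of this phase, and let $T$ be the first $j\ge0$ with $R^{(j)}>R_0$. Here $\Psi=R/\alpha$, so on $\{j<T\}$ Lemma 2 bounds the conditional mean of $R^{(j+1)}$ by $(1-\kappa)R^{(j)}+\kappa\delta\epsilon'$. Consequently,
$$\mathbb ER^{(K\wedge T)}\le\delta R_0+\delta\epsilon'\Big(1+\log\frac{R_0}{\epsilon'}\Big)\le2\delta R_0,\qquad\mathbb E\big[R^{(K)}\mathbf 1_{\{T>K\}}\big]\le2\delta\epsilon' .$$
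Two applications of Markov's inequality give $R^{(K)}\le\epsilon'$ with probability at least $1-4\delta$. On that event, Lemma 2 gives $\mathcal E\le\epsilon$. ∎

## D Proofs of the Lower Bounds

### Proof of Theorem 3

Suppose that $\mathcal E(\pi_k)\to0$ with positive probability, and work on this event. Since $d^\pi$ is bounded below on $\mathcal X$, identity (1) gives $\pi_k\to\pi_\star$. Since $\pi^\star_{\min}>\tau$, the projection is eventually inactive.

Each actor step changes a single logit, and $|\mathcal A|\ge2$. The sampled estimated advantages must therefore tend to zero. Given the past and the critic's samples, the actor selects a maximizer of $|\hat{\mathrm a}|$ with probability at least $p_0$. The conditional Borel–Cantelli lemma thus gives $\|\hat{\mathrm a}\|_\infty\to0$, almost surely on our event. By (3), there are functions $g_k$ of the state such that
$$q_k(s,a)=q_\star(s,a)+g_k(s)+o(1).\tag{14}$$

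Let $M_k$ be the largest absolute TD error at $(q_k,\pi_k)$ over admissible samples. With conditional probability at least $p_0^H$, all $H$ critic samples equal one fixed maximizer. Each repetition multiplies the TD error by $1-\alpha$ or by $1-\alpha+\alpha\gamma$, so its sign never flips. One entry of the critic then moves by at least $\alpha M_k$, while the others stay fixed.

By (14), the differences between entries of $q_k$ at the same state converge. A second use of Borel–Cantelli therefore gives $M_k\to0$. By (3), whenever $\mathsf P(s'|s,a)>0$,
$$\gamma g_k(s')-g_k(s)+\gamma\,\xi(s,a,s')\to0 .$$
Averaging over $s'$ removes $\xi$ and gives $\|g_k\|_\infty\le\gamma\|g_k\|_\infty+o(1)$. Hence $g_k\to0$, and so $\xi$ vanishes on all possible transitions. This contradicts $\sigma_\star>0$. ∎

### Proof of Theorem 4

Let $x_0=(s_0,a_0)$ attain the maximum in the definition of $\sigma_\star^2$. For small $t$, define
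$$\mathsf P_t(s'|x_0)=\mathsf P(s'|x_0)\big(1+t\,\xi(x_0,s')\big),$$
and leave the other rows unchanged. This is a kernel with the same support as $\mathsf P$. Let $\pi^t$ and $q^t$ be its optimal policy and Q-function.

**The optimal policy moves.** Apply the implicit function theorem to $q^t=\mathsf r+\gamma\mathsf P_t\mathsf Vq^t$. At $t=0$ it gives
$$\partial_tq^t=\gamma\sigma_\star^2\,G,\qquad\partial_t\pi^t=\frac{\gamma\sigma_\star^2}\lambda\,\pi_\star G^\perp .$$
Here $G$ is the unregularized Q-function of $\pi_\star$ for the reward $\mathbf 1_{x_0}$, and centering is with respect to $\pi_\star$.

By the performance difference identity, the value of any policy from $s_0$ for this reward lies within $h\|G^\perp\|_\infty$ of $\bar G(s_0)$. This value is $0$ for a policy that never plays $a_0$, and at least $1$ for a policy that always does. Hence $\|G^\perp\|_\infty\ge(1-\gamma)/2$. For small $t>0$, it follows that
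$$\|\pi^t-\pi_\star\|_2\ge D_t:=\frac{\gamma(1-\gamma)\pi^\star_{\min}\sigma_\star^2\,t}{4\lambda}.$$

**The two kernels are hard to distinguish.** Take $t=1/(\sigma_\star\sqrt{2n})$ and $\mathsf P^{(n)}=\mathsf P_t$. The $\chi^2$ bound gives $\mathrm{KL}\big(\mathsf P_t(\cdot|x_0)\,\|\,\mathsf P(\cdot|x_0)\big)\le t^2\sigma_\star^2$. By the chain rule, the two laws of the method's observations have KL divergence at most $nt^2\sigma_\star^2=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Under one of the two kernels, $\hat\pi$ is therefore at distance at least $D_t/2$ from the optimal policy with probability at least $1/4$. By (6), under that kernel,
$$\mathbb E\,\mathcal E(\hat\pi)\ge\frac{\lambda\rho_{\min}D_t^2}{32}=\frac{\gamma^2(1-\gamma)^2\rho_{\min}(\pi^\star_{\min})^2\,\sigma_\star^2}{1024\,\lambda\,n}.\qquad∎$$
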